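# A RANDOM FILTER IS NOT JUST A STEPSIZE: DATA-INDEPENDENT STABILIZATION AND ACCELERATION OF CLIPPED FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The private federated method LSSCA multiplies every update by a fixed random matrix drawn without looking at the data. We ask what such a filter can achieve that a scalar stepsize cannot. On unclipped quadratics, it never lowers the expected optimization error and at best halves the noise error. Active clipping changes the answer. First, in high dimension and away from a degenerate boundary, a rotation-invariant filter can stabilize an equilibrium of clipped strongly convex losses exactly when the Jacobian has no negative real eigenvalue. This includes spirals at which DP-SCAFFOLD is unstable. Second, at strongly monotone equilibria with condition number $\kappa$, in dimension $d\gtrsim\kappa$, the LSSCA filter reduces the worst-case local iteration complexity from $\Theta(\kappa^2)$ to $\Theta(\kappa^{3/2})$. No fixed data-independent positive definite filter does better. This follows from matching bounds for nonlinear monotone fields with low-dimensional rotation, where the complexity can fall to $O(\kappa)$ without momentum or extrapolation.

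## INTRODUCTION

Differentially private federated optimizers clip per-example gradients and add Gaussian noise. DP-SCAFFOLD (Noble et al., 2022) combines these operations with the control variates of Karimireddy et al. (2020). LSSCA (Anonymous, 2027) additionally multiplies each corrected direction by

$$P_q=\Pi+q(I-\Pi),\qquad q\in(0,1],$$

where $\Pi$ projects onto a uniformly random $r$-dimensional subspace of $\mathbb R^d$, drawn once before training. Its convergence theorem assumes that clipping never occurs, and it does not establish an advantage over $q=1$.

**Motivation: A Subspace That Knows Nothing.** A preconditioner usually helps because it is aligned with the problem. This one is not, and its mean is a multiple of the identity. One would expect it to behave like an imprecise choice of stepsize. We therefore ask:

*Can a fixed filter that knows nothing about the data do something that no stepsize can, and what is the most it can do?*

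**Our Idea: The Filter Acts on Rotation.** An average of clipped gradients need not be a gradient, so the updates can rotate around an equilibrium. This rotation has bounded nuclear norm, regardless of the dimension or the number of records. A fixed filter couples the few rotating directions to the many other directions, which then serve as memory.

To see the mechanism, take $F(x)=\lambda x+VG(V^\top x)$ with $V^\top V=I_m$, and run $x^{t+1}=x^t-\eta P_qF(x^t)$ with $\eta=1/\lambda$ and $q=r/d$. When $r\gg m$, we have $V^\top\Pi V\approx qI$. If equality held, $y^t=V^\top x^t$ would satisfy

$$y^{t+1}=(1-q)y^t-q\eta\big[(2-q)G(y^t)-(1-q)G(y^{t-1})\big].$$

This is an optimistic gradient step, although the algorithm stores no past gradient. Our proofs use neither this idealization nor the scalar curvature $\lambda$.

**Our Contributions.**

- **A stabilization dichotomy.** A product of soft filters removes all spiral instabilities, whereas no rotation-invariant filter removes a real instability of odd multiplicity (Theorem 1). This holds for LSSCA with any number of local steps and any participation rate.
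- **Tight acceleration.** We determine, up to constants, the best rate of a fixed data-independent positive definite filter on monotone fields with $m$-dimensional rotation. The filter $P_q$ attains it (Theorems 2 and 3). For clipped fields this gives a $\kappa^{3/2}$ law with no low-rank assumption (Corollary 2).
- **A limit without clipping.** On quadratics, the gain over a scalar stepsize is at most a factor of two (Proposition 1).

## Related Work

Subspace and preconditioning methods for private learning usually estimate useful directions from public data (Zhou et al., 2021) or private data (Koskela et al., 2026). Zhang and Wang (2026) study data-free preconditioning through random matrices. Clipping is known to destroy gradient structure (Song et al., 2021) and monotonicity (Boudou et al., 2026).

For strongly monotone fields, plain forward steps have complexity of order $\kappa^2$. Lee et al. (2024) prove that this is tight for simultaneous descent-ascent with a separate constant stepsize for each player, already in six dimensions. They obtain a global $O(\kappa^{3/2})$ bound by alternating the players. Extragradient and optimistic methods (Korpelevich, 1976; Popov, 1980) reach $O(\kappa)$ using an extra evaluation or a stored gradient (Mokhtari et al., 2020). Shugart and Altschuler (2025) improve descent-ascent through time-varying and sometimes negative stepsizes. Closest in spirit, Wang and Chizat (2023) show that a game's partial curvature generically damps its rotation, and that overparameterization can supply this curvature. Their randomness is in the problem. Ours is in the algorithm, and the problem is worst-case.

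Two of our techniques are borrowed. Stabilization by widely separated scales goes back to Fisher and Fuller (1958), who assume conditions on leading principal minors. Our resolvent lemma follows the Haar-invariance method of Pastur and Vasilchuk (2000). It is a version, uniform in the filter's spectrum, of the equivalence between sketching and ridge regularization (LeJeune et al., 2024).

**Summary and Gap.** The algorithmic remedies above use alignment, a partition into players, extra state, extra evaluations, or a schedule. To our knowledge, no earlier result breaks the $\kappa^2$ barrier with one constant, problem-independent positive definite matrix, or characterizes the equilibria that such a matrix can stabilize.

## Filtered Updates under Active Clipping

Write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $\varrho$ for the spectral radius, and $\|v\|_P^2=v^\top Pv$. A random filter is *rotation-invariant* if $P=OP_0O^\top$, where $O$ is Haar orthogonal and independent of $P_0\succ0$.

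### The Clipped Field

For $N$ clients with datasets $D_i$ and clipping threshold $C$, define

$$F_i(x)=\frac1{|D_i|}\sum_{z\in D_i}\frac{\nabla\ell(x;z)}{\max\{1,\|\nabla\ell(x;z)\|/C\}},\qquad F=\frac1N\sum_iF_i.$$

A *regular equilibrium* is a zero $x^*$ of $F$ at which no record has gradient norm exactly $C$. Let $J$ be the Jacobian of $F$ there.

**Lemma 1 (Clipping has bounded nuclear norm).** *Suppose the losses are $C^2$ with $\|\nabla^2\ell\|\le\beta$. Then $\|J\|\le\beta$ and $J=\Sigma+E$, where $\Sigma$ is symmetric, $\|\Sigma\|\le\beta$ and $\|E\|_*\le\beta$. If the losses are convex and their average is strongly convex, then $\Sigma\succ0$.*

*Proof.* A record with gradient $g$ and Hessian $H$ contributes $w(I-uu^\top)H$. Here $(w,u)=(C/\|g\|,\,g/\|g\|)$ if it is clipped, and $(w,u)=(1,0)$ otherwise. Let $\Sigma$ be the average of the terms $wH$ and $E$ the average of the terms $-wuu^\top H$. Each of the latter has rank at most one and norm at most $\beta$. The last claim holds because every $w$ is positive. □

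### The LSSCA Recursion

Fix a filter $0\prec P\preceq I$. In each round, $S$ uniformly selected clients start at $x_i^0=x$ and compute

$$x_i^{k+1}=x_i^k-\eta_lP(\widehat g_i^k-c_i+c)\quad(0\le k<K),\qquad c_i^+=c_i-c+\frac{x-x_i^K}{K\eta_l}.$$

Here $c$ is the mean of all the controls $c_i$. The query $\widehat g_i^k$ is an unbiased minibatch estimate of $F_i(x_i^k)$ plus $\mathcal N(0,\tau^2I)$ noise. The server moves by $\eta_g$ times the mean displacement. Put $\eta=K\eta_l\eta_g$.

The choice $P=I$ gives DP-SCAFFOLD. Any data-independent filter is post-processing of the noisy queries, so it leaves their privacy accounting unchanged. When $K=1$ and $S=N$, the controls cancel and

$$x^{t+1}=x^t-\eta P\big(F(x^t)+e^t\big),\tag{1}$$

where $e^t$ has conditional mean zero.

## Stability Analysis

For $J=\Sigma+E$ with $\Sigma\succ0$, define

$$D_J(\omega)=\frac{\det(J+\omega I)}{\det(\Sigma+\omega I)},\qquad D_{\min}=\inf_{\omega\ge0}D_J(\omega).$$

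Since $D_J(\omega)\to1$ as $\omega\to\infty$, we have $D_{\min}>0$ exactly when $J$ has no eigenvalue in $(-\infty,0]$. Likewise, $D_{\min}<0$ exactly when $J$ has a negative eigenvalue of odd algebraic multiplicity.

A *nested filter* is a product $\prod_{j=1}^n[\Pi_j+q(I-\Pi_j)]$, where $\Pi_j$ projects onto the first $\lceil\alpha_jd\rceil$ columns of one Haar matrix. The LSSCA filter is the case $n=1$.

**Theorem 1 (Stabilization dichotomy).** *Fix $\kappa=\beta/\mu\ge1$ and $\epsilon\in(0,1]$. There are nested-filter parameters $n,q,\alpha_1,\dots,\alpha_n$ and constants $\Gamma,\gamma_0>0$, depending only on $(\kappa,\epsilon)$, with the following properties. Let $J=\Sigma+E\in\mathbb R^{d\times d}$, with $\mu I\preceq\Sigma\preceq\beta I$ and $\|E\|_*\le\beta$.*

*(a) If $D_{\min}\ge\epsilon$ and $P$ is this nested filter, then with probability at least $1-\Gamma/\sqrt d$ every eigenvalue of $PJ$ has real part at least $\gamma_0\beta$.*

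*(b) If $D_{\min}\le-\epsilon$ and $P$ is any rotation-invariant filter, then with probability at least $1-\Gamma/\sqrt d$ the matrix $PJ$ has a negative real eigenvalue.*

**Corollary 1 (Full federated dynamics).** *Let such a $J$ come from a regular equilibrium, and fix any $K$, $S$ and $\eta_g$. Linearize LSSCA, with exact queries $F_i$ and random client selection, at $x=x^*$, $c_i=F_i(x^*)$. For all sufficiently small $\eta_l>0$, the linearization is exponentially mean-square stable on the event in (a), and its mean is exponentially unstable on the event in (b).*

**Effect of the filter.** Without filtering, an eigenvalue of $J$ anywhere in the open left half-plane causes instability. Filtering shrinks the obstruction to the negative real axis. Part (b) shows that it cannot shrink further, even if the filter's spectrum is arbitrarily ill-conditioned and chosen with knowledge of $J$.

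## Convergence Analysis

To isolate the filter's effect on speed, we study recursion (1).

**Assumption 1 (Monotone field with low-dimensional rotation).** *Let $0<\mu\le\Lambda\le L$. The field is $F(x)=F_0(x)+VG(V^\top x)$, where $V\in\mathbb R^{d\times m}$ has orthonormal columns and $G$ is $L$-Lipschitz. Increments between any two points satisfy*

$$\langle\Delta F,\Delta x\rangle\ge\mu\|\Delta x\|^2,\qquad\|\Delta F_0\|^2\le\Lambda\langle\Delta F,\Delta x\rangle.$$

The algorithm does not know $V$. One example is the descent-ascent field of $f(u)+u^\top Bv-g(v)$, where $f,g$ are $\mu$-strongly convex and $\Lambda$-smooth, $\|B\|\le L$ and $\operatorname{rank}B\le m/2$. Linearized clipped fields are another, as Corollary 2 shows. Let $x^*$ be the unique zero of $F$, and put

$$\kappa_L=L/\mu,\qquad\chi=\Lambda/\mu,\qquad\mathcal K=\kappa_L\sqrt\chi+\kappa_L^2\,m/d.$$

**Theorem 2 (Global acceleration).** *There is an absolute constant $c_0\ge1$ such that the following holds under Assumption 1. Choose*

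$$r\ge\min\{d,\;c_0(m+\log(2/\delta))\},\qquad q=\frac rd\ge\frac{\sqrt\chi}{\kappa_L},\qquad 0<\eta\le\frac{\mu}{300q^2L^2},$$

*and set $P=P_q$ and $\gamma=q\eta\mu/16$. With probability at least $1-\delta$ over the filter, every noiseless run of (1) satisfies*

$$\|x^T-x^*\|^2\le2\kappa_L^2(1-\gamma)^T\|x^0-x^*\|^2.\tag{2}$$

*On the same event, suppose the conditional mean of $\|e^t\|_P^2$ is at most $\sigma_P^2$. Draw $R\in\{0,\dots,T-1\}$ independently, with $\Pr(R=t)\propto(1-\gamma)^{-t}$. Then*

$$\mathbb E\|x^R-x^*\|^2\le\frac{2\kappa_L^2}{\eta\mu}(1-\gamma)^T\|x^0-x^*\|^2+5000\,(q\kappa_L)^2\,\frac{\eta\sigma_P^2}{\mu}.\tag{3}$$

At the largest stepsize, $1/\gamma=4800\,q\kappa_L^2$. For $m\ge1$ and constant $\delta$, the smallest admissible rank therefore gives $O(\mathcal K\log(\kappa_L/\varepsilon))$ iterations for relative accuracy $\varepsilon$.

**Theorem 3 (Matching lower bound).** *Let $d\ge4$, and let $m\in[2,d]$ be even. For every distribution over symmetric positive definite matrices $W=\eta P$, some field $F(x)=Jx$ satisfies Assumption 1 and has $\varrho(I-WJ)\ge1-68/\mathcal K$ with probability at least $1/3$.*

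**Corollary 2 (The $\kappa^{3/2}$ law for clipping).** *Consider regular equilibria of clipped $C^2$ losses with $\|\nabla^2\ell\|\le\beta$ and $(J+J^\top)/2\succeq\mu I$. Let $\kappa=\beta/\mu\ge40$ and $d\ge c_0(\kappa+\sqrt\kappa\log(2/\delta))$. With $r=\lceil d/\sqrt\kappa\rceil$, $q=r/d$ and $\eta=1/(19200\beta)$, each such equilibrium satisfies*

$$\varrho(I-\eta P_qJ)\le1-\Omega(\kappa^{-3/2})$$

*with probability at least $1-\delta$. Over this class, no fixed data-independent positive definite filter improves the order $\kappa^{-3/2}$, and scalar stepsizes achieve only order $\kappa^{-2}$.*

**Effect on privacy noise.** With full batches, $\sigma_P^2=\tau^2\operatorname{tr}(P_q)/N\le2qd\tau^2/N$. If $\chi=O(1)$ and $m=O(d/\kappa_L)$, we can take $q\kappa_L=O(1)$. Choosing $\eta=\widetilde\Theta(1/(q\mu T))$ in (3) then gives the usual error $\widetilde O(d\tau^2/(N\mu^2T))$ as soon as $T=\widetilde\Omega(\kappa_L)$. In other regimes, our noise bound carries the extra factor $(q\kappa_L)^2$.

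For unclipped quadratics there is no comparable gain.

**Proposition 1 (Unclipped quadratics).** *Run (1) on a strongly convex quadratic with i.i.d. isotropic Gaussian noise and a rotation-invariant filter of fixed spectrum. Split the expected excess loss at time $T$ into its initialization and noise terms. Compare with the unfiltered method at stepsize $\eta\operatorname{tr}(P)/d$. The filtered initialization term is at least as large, and the filtered noise term is at least half as large.*

## EXAMPLES

Let $\mathcal R$ rotate the $(e_1,e_2)$-plane by $\pi/2$. Set $u=(e_1+e_2+e_3)/\sqrt3$ and $h=e_1+te_3$. Give every client eight records with loss $\mu\|x\|^2$, and eight with losses

$$\pm2C\langle\mathcal R^ju,x\rangle+\tfrac12\langle\mathcal R^jh,x\rangle^2,\qquad j=0,1,2,3.$$

All losses are convex, and $0$ is a regular equilibrium with $\Sigma\succeq\mu I$. With $\theta=(1+t)/3$, we have $(I-uu^\top)h=(1-\theta)e_1-\theta e_2+(t-\theta)e_3$. Averaging the formula of Lemma 1 over the rotations gives

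$$J=\mu I+\frac{1-\theta}8(e_1e_1^\top+e_2e_2^\top)+\frac\theta8A+\frac{t(t-\theta)}4e_3e_3^\top,\qquad A=e_1e_2^\top-e_2e_1^\top.\tag{4}$$

**A slow spiral.** Take $t=2$ and $\mu\le1/8$, so that $\beta=5$. On the invariant $(e_1,e_2)$-plane, $J$ has eigenvalues $\mu\pm i/8$. Every real $\eta$ satisfies $|1-\eta(\mu+i/8)|^2\ge1/(1+64\mu^2)$. Thus every scalar stepsize sequence needs $\Omega(\kappa^2\log(1/\varepsilon))$ steps on the linearization, even if it is adaptive or takes negative values.

**An unstable spiral.** Take $t=5$ and $\mu=1/16$. Then $J$ has eigenvalues $-1/16\pm i/4$. The unfiltered recursion (1) is linearly unstable at every positive stepsize. By Lemma 5, so is DP-SCAFFOLD at all small stepsizes, for any $K$ and $S$.

Here a single LSSCA filter suffices. Write $J=\mu(I+VA'V^\top)$ with $V=(e_1,e_2,e_3)$, so that $A'$ has eigenvalues $a\in\{-2\pm4i,\,60\}$. Take $r=\lfloor d/4\rfloor$. Then $V^\top\Pi V\to I/4$ in probability as $d\to\infty$. The columns of $\Pi V$ and $(I-\Pi)V$ span an invariant subspace of $P_qJ/\mu$, on which the eigenvalues converge to those of

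$$\begin{pmatrix}1+a/4&3a/4\\ qa/4&q(1+3a/4)\end{pmatrix}.$$

These are $1+a/4+O(q)$ and $q(1+a)/(1+a/4)+O(q^2)$. For $a=-2\pm4i$, the leading terms are $\frac12\pm i$ and $q(2.8\pm2.4i)$. For $a=60$, both are positive. On the orthogonal complement, the eigenvalues are $1$ and $q$. Hence every sufficiently small fixed $q$ stabilizes the equilibrium, with probability tending to one.

## Conclusion

A random subspace filter can help without being aligned with the task, because it damps the rotation that clipping creates. In high dimension, nested filters remove spiral instabilities and cannot remove simple real ones. A single soft filter with $q=r/d$ attains the best worst-case rate of any fixed data-independent positive definite filter.

## STABILIZATION BY RANDOM FILTERS

### ASSUMPTIONS AND NOTATION

Rescale so that $\beta=1$. Then $\kappa^{-1}I\preceq\Sigma\preceq I$, $\|E\|_*\le1$ and $\|J\|\le2$. The constant $\Gamma$ depends only on $(\kappa,\epsilon)$ and may change between lines. By enlarging it, we may assume that $d$ exceeds any threshold depending on these parameters.

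We use the Poincaré inequality on $SO(d)$ (Meckes, 2019, Chapter 5). If the derivative of a smooth function $f$ along $O\mapsto e^{tX}O$ is bounded by $l\|X\|_F$ for all skew $X$, then $\operatorname{Var}f=O(l^2/d)$.

### AUXILIARY LEMMAS

**Lemma 2 (Determinant bounds).** *If $\|X\|_*,\|X'\|_*\le\kappa$, then $\|\operatorname{adj}(I+X)\|\le e^\kappa$ and*

$$|\det(I+X)-\det(I+X')|\le e^\kappa\big(|\operatorname{tr}(X-X')|+\kappa\|X-X'\|_F\big).$$

*Proof.* The singular values satisfy $s_i(I+X)\le1+s_i(X)$. Taking products bounds both $|\det(I+X)|$ and $\|\operatorname{adj}(I+X)\|$ by $e^\kappa$. The derivative of the determinant in direction $Y$ is

$$\operatorname{tr}(\operatorname{adj}(I+X)Y)=\det(I+X)\operatorname{tr}Y-\operatorname{tr}(X\operatorname{adj}(I+X)Y).$$

Integrate along the segment from $X'$ to $X$. □

**Lemma 3 (A rotated matrix acts as a scalar shift).** *Fix $B\succeq0$. Let $Q=(\Sigma+OBO^\top)^{-1}$ and $Y=I-Q\Sigma$. Put $a=\mathbb E\operatorname{tr}Q/d$, $a'=\mathbb E\operatorname{tr}Y/d$ and $\omega=a'/a$. Then $\omega\ge0$ and, uniformly in $B$,*

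$$\mathbb E\,|\det(I+QE)-D_J(\omega)|\le\Gamma/\sqrt d.$$

*Proof.* The law of $OBO^\top$ is unchanged if we take $O$ Haar on $SO(d)$. Since $0\prec Q\preceq\Sigma^{-1}$, we have $\|Q\|\le\kappa$, $\|Y\|\le1+\kappa$ and $a'\ge0$. Since $\Sigma\preceq I$, also $a+a'\ge1$.

Differentiating along $e^{tX}O$ and using $QOBO^\top=Y$ gives

$$\dot Q=YXQ-QXY^\top.$$

Thus $\|\dot Q\|_F\le\Gamma\|X\|_F$, whatever $B$ is. The Poincaré inequality gives $\operatorname{Var}(v^\top Qu)\le\Gamma/d$ for unit vectors $u,v$. It also bounds the variances of $\operatorname{tr}Q/d$ and $\operatorname{tr}Y/d$ by $\Gamma/d^2$.

Haar invariance gives $\mathbb E\dot Q=0$. Take $X=ve_j^\top-e_jv^\top$, apply this identity to $e_j$, and sum over $j$. Since $v$ is arbitrary,

$$\mathbb E[Y\operatorname{tr}Q-Q\operatorname{tr}Y]=\mathbb E[YQ-QY].$$

Divide by $d$ and use the variance bounds to obtain

$$\|aI-(\mathbb EQ)(a\Sigma+a'I)\|\le\Gamma/d.$$

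Because $a\Sigma+a'I\succeq\kappa^{-1}I$, the matrix $Q_\omega=(\Sigma+\omega I)^{-1}$ satisfies $\|\mathbb EQ-Q_\omega\|\le\Gamma/d$. Hence

$$\mathbb E|v^\top(Q-Q_\omega)u|^2\le\Gamma/d.\tag{5}$$

Write $E=\sum_is_iu_iv_i^\top$, with $\sum_is_i\le1$. Then $\det(I+QE)=\det(I+Z)$, where $Z_{ij}=\sqrt{s_is_j}\,v_i^\top Qu_j$. Hölder's inequality gives $\|Z\|_*\le\kappa$. Define $Z'$ in the same way from $Q_\omega$, so that $\det(I+Z')=D_J(\omega)$. By (5), both $\mathbb E\|Z-Z'\|_F$ and $\mathbb E|\operatorname{tr}(Z-Z')|$ are at most $\Gamma/\sqrt d$. Apply Lemma 2. □

**Lemma 4 (Thin compressions).** *Let $A$ be a fixed operator on $\mathbb R^k$, and let $\Pi'$ be a uniformly random projector of fixed rank at most $\vartheta k$. Then $\|\Pi'A\Pi'\|\le2\vartheta\|A\|_*$, except with probability at most $1/(\vartheta^2k)$.*

*Proof.* If $A=\sum_is_iu_iv_i^\top$, then $\|\Pi'A\Pi'\|\le\frac12\sum_is_i(\|\Pi'u_i\|^2+\|\Pi'v_i\|^2)$. Each squared norm is a beta variable with mean at most $\vartheta$ and variance at most $1/k$. The right side therefore has mean at most $\vartheta\|A\|_*$ and standard deviation at most $\|A\|_*/\sqrt k$. Apply Chebyshev's inequality. □

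**Lemma 5 (The controls do not change stability).** *Fix $K,S,\eta_g$ and $0\prec P\preceq I$. For all sufficiently small $\eta>0$, the linearization in Corollary 1 is exponentially mean-square stable if every eigenvalue of $PJ$ has positive real part. Its mean is exponentially unstable if some eigenvalue has negative real part.*

*Proof.* Let $J_i$ be the Jacobian of $F_i$ at $x^*$. Use the coordinates

$$y=x-x^*,\qquad\zeta_i=c_i-F_i(x^*)-J_iy+(I-P)Jy,$$

and let $\bar\zeta$ be the mean of the $\zeta_i$. Client $i$'s first local direction is $Jy-(\zeta_i-\bar\zeta)$. Its later directions differ from this by $O(\eta)(\|y\|+\|\zeta\|)$. Substitution gives

$$y^+=y-\eta PJy+O(\eta\|\zeta\|+\eta^2\|y\|),\qquad\zeta^+=\mathcal B\zeta+O(\eta\|y\|+\eta\|\zeta\|).$$

Here $(\mathcal B\zeta)_i=(I-P)(\zeta_i-\bar\zeta)$ for selected clients, and $(\mathcal B\zeta)_i=\zeta_i$ for the others. With $p_0=\lambda_{\min}(P)S/N$, we get $\mathbb E\|\mathcal B\zeta\|^2\le(1-p_0)\|\zeta\|^2$. This is the control contraction used by Anonymous (2027).

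In the stable case, choose $X\succ0$ with $XPJ+(PJ)^\top X=I$. The expected change of $y^\top Xy+\|\zeta\|^2$ is at most

$$-\eta\|y\|^2-p_0\|\zeta\|^2+O\big(\eta\|y\|\|\zeta\|+\eta\|\zeta\|^2+\eta^2\|y\|^2\big),$$

which is negative definite for small $\eta$.

In the unstable case, note that $\|\mathbb E\mathcal B\|<1$. Eliminating $\zeta$ from the mean recursion shows that $1-\eta s$ is an eigenvalue exactly when $\det(sI-PJ+O(\eta))=0$. The error term is analytic in $s$ and uniform on bounded sets. By Hurwitz's theorem, a root approaches each eigenvalue of $PJ$ as $\eta\to0$. A root with $\operatorname{Re}s<0$ gives $|1-\eta s|>1$. □

Corollary 1 follows from Theorem 1 and Lemma 5.

### PROOF OF THEOREM 1

**Part (a).** Put $M=2\kappa e^\kappa/\epsilon$ and $\vartheta=1/(4\kappa M)$. Choose $n$ with $(1-\vartheta/2)^n\le\vartheta/2$. For $1\le j\le n+1$, set

$$\alpha_j=(1-\vartheta/2)^{n+1-j},\qquad r_j=\lceil\alpha_jd\rceil.$$

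For large $d$, we have $r_1\le\vartheta d$ and $0<r_j-r_{j-1}\le\vartheta r_j$ for $j\ge2$. Let $U_j$ hold the first $r_j$ columns of $O$. Write $J_{[j]}=U_j^\top JU_j$, and define $\Sigma_{[j]}$ and $E_{[j]}$ likewise.

*Step 1: the leading blocks have bounded inverses.* Apply Lemma 3 with $OBO^\top=t(I-U_jU_j^\top)$. Since $D_J\ge\epsilon$,

$$\mathbb E\big(\epsilon-\det(I+QE)\big)_+\le\Gamma/\sqrt d.$$

As $t\to\infty$, we have $Q\to U_j\Sigma_{[j]}^{-1}U_j^\top$. Fatou's lemma, Markov's inequality and a union bound show that, except with probability $\Gamma/\sqrt d$,

$$\det(I+\Sigma_{[j]}^{-1}E_{[j]})\ge\epsilon/2\quad\text{for all }j.$$

The adjugate bound in Lemma 2 then gives $\|J_{[j]}^{-1}\|\le M$.

*Step 2: the pivots have positive symmetric parts.* Let $Z_1=J_{[1]}$. For $j\ge2$, let $Z_j$ be the Schur complement of $J_{[j-1]}$ in $J_{[j]}$. Each use of Lemma 4 below fails with probability at most $\Gamma/d$.

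Lemma 4 gives $\|E_{[1]}\|\le2\vartheta\le1/(2\kappa)$, so the symmetric part of $Z_1$ is at least $I/(2\kappa)$. For $j\ge2$, the matrix $Z_j^{-1}$ is the last diagonal block of

$$J_{[j]}^{-1}=\Sigma_{[j]}^{-1}-\Sigma_{[j]}^{-1}E_{[j]}J_{[j]}^{-1}.$$

The first term is at least $I$. When $\|J_{[j]}^{-1}\|\le M$, the second has nuclear norm at most $\kappa M$. As operators on $\operatorname{span}U_j$, both depend only on that span. Conditional on the span, the last block is a uniform subspace of relative dimension at most $\vartheta$. By Lemma 4, the compression of the second term has norm at most $1/2$.

Thus the symmetric part of $Z_j^{-1}$ is at least $I/2$. Since $\|Z_j^{-1}\|\le M$ and $M\ge\kappa$, every $j\ge1$ and every complex vector $v$ satisfy

$$\operatorname{Re}\,v^*Z_jv\ge\|v\|^2/(2M^2).\tag{6}$$

*Step 3: separating the scales.* In the basis $O$, the nested filter equals $q^{i-1}I$ on block $i$. For $\operatorname{Re}s\ge0$, the matrix $J+sP^{-1}$ becomes

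$$O^\top JO+\operatorname{diag}(z_iI),\qquad z_i=sq^{1-i}.$$

Let $j$ be the largest index with $|z_j|\le q^{-1/2}$, or $j=0$ if there is none. Then $|z_i|\le q^{1/2}$ for $i<j$, and $|z_i|>q^{-1/2}$ for $i>j$. Empty blocks are omitted in what follows.

By (6), $\|(Z_j+z_jI)^{-1}\|\le2M^2$. Block inversion and Step 1 therefore bound the inverse of $J_{[j]}+\operatorname{diag}(0,z_jI)$ by a constant $M_1$ depending only on $M$.

Choose $q^{-1/2}=3+8M_1$. Adding the small shifts $z_i$, $i<j$, leaves this inverse bounded by $2M_1$. The Schur complement of the first $j$ blocks in the whole matrix is $\operatorname{diag}(z_iI)_{i>j}$ plus a matrix of norm at most $2+8M_1$. Its inverse therefore has norm at most $1$.

A second block inversion gives $\|(J+sP^{-1})^{-1}\|\le M_2$, with $M_2$ depending only on $M$. Consequently,

$$\|(PJ+sI)^{-1}\|\le M_2q^{-n}\qquad\text{whenever }\operatorname{Re}s\ge0.$$

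Every eigenvalue of $PJ$ thus has real part at least $\gamma_0=q^n/M_2$.

**Part (b).** Condition on $P_0$, and apply Lemma 3 with $B=sP_0^{-1}$ for $s\ge0$. The resulting shift $\omega(s)$ is continuous, and $\omega(0)=0$. As $s\to\infty$, we have $a\to0$ and $a'\to1$, so $\omega(s)\to\infty$. Since $D_J$ tends to $1$, it attains its negative infimum. Hence some $s$, independent of $O$, satisfies $D_J(\omega(s))\le-\epsilon$.

Except with probability $\Gamma/\sqrt d$, Lemma 3 now gives

$$\det(PJ+sI)=\det P\,\det(\Sigma+sP^{-1})\det(I+QE)<0.$$

The polynomial $s'\mapsto\det(PJ+s'I)$ is positive for large $s'$, so it has a root $s'>s\ge0$. □

## CONVERGENCE RATES

### AUXILIARY LEMMA

The Johnson–Lindenstrauss inequality for uniform projections and a net argument (Vershynin, 2018, Sections 5.3 and 4.4) give the following standard embedding. For the rank in Theorem 2, with probability at least $1-\delta$,

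$$\tfrac q2\|v\|^2\le\|\Pi v\|^2\le2q\|v\|^2\qquad\text{for all }v\in\operatorname{range}V.\tag{7}$$

It is trivial when $r=d$. We condition on this event and write $H=q^2L^2/\mu$. The choice of $q$ ensures $H\ge\Lambda\ge\mu$.

**Lemma 6 (Two filter inequalities).** *Let $g=F(x)$ and $h=\langle g,x-x^*\rangle$. Then*

$$\|g\|_P^2\le6\|Pg\|^2+15Hh.\tag{8}$$

*For any $w$, let $x^+=x-\eta Pw$, $\Delta=F(x^+)-F(x)$ and $D=\langle\Delta,x^+-x\rangle$. Then*

$$\|\Delta\|_P^2\le2HD+18H\mu\eta^2\|w\|_P^2.\tag{9}$$

*Proof.* For $v\in\operatorname{range}V$, (7) gives $\|v\|_P^2\le3\|\Pi v\|^2$ and $\|v\|_P^2\le3q\|v\|^2$. In particular, $\|P^{1/2}V\|^2\le3q$.

Write $g=a+v$, where $a=F_0(x)-F_0(x^*)$ and $v\in\operatorname{range}V$. Then $\|a\|^2\le Hh$, and

$$\|g\|_P\le\|a\|+\sqrt3\,\|\Pi v\|\le\sqrt3\,\|Pg\|+(1+\sqrt3)\|a\|.$$

Squaring proves (8). For (9), use

$$\|\Delta\|_P^2\le2\Lambda D+6qL^2\|V^\top(x^+-x)\|^2$$

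together with $\|V^\top(x^+-x)\|^2\le3q\eta^2\|w\|_P^2$. □

Inequality (8) is where randomness matters. For a general vector, the ratio $\|g\|_P^2/\|Pg\|^2$ can be as large as $1/q$.

### PROOF OF THEOREM 2

Put $y=x-x^*$, $w=g+e$ and $g^+=F(x^+)$. Expectations are conditional on the past.

**Bounding the distance.** Expanding the square gives

$$\mathbb E\|y^+\|_{P^{-1}}^2\le\|y\|_{P^{-1}}^2-2\eta h+\eta^2\|g\|_P^2+\eta^2\sigma_P^2.\tag{10}$$

**Bounding the field.** Since $Pg=-(x^+-x)/\eta-Pe$, Young's inequality gives

$$\|g^+\|_P^2\le\|g\|_P^2-\frac{2D}\eta+(1+\theta)\|\Delta\|_P^2+\frac{\|e\|_P^2}\theta.$$

Take $\theta=1/(300\eta H)\ge1$. By (9), the third term is at most $D/(75\eta)+\mu\eta\|w\|_P^2/8$. Strong monotonicity gives $D\ge\mu\eta^2\|Pw\|^2$. Since $\mathbb E\|Pw\|^2\ge\|Pg\|^2$, we obtain

$$\mathbb E\|g^+\|_P^2\le\Big(1+\frac{\mu\eta}8\Big)\|g\|_P^2-\frac32\mu\eta\|Pg\|^2+301\eta H\sigma_P^2.$$

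Applying (8),

$$\mathbb E\|g^+\|_P^2\le\Big(1-\frac{\mu\eta}8\Big)\|g\|_P^2+4\mu\eta Hh+301\eta H\sigma_P^2.\tag{11}$$

**One-step contraction.** Define

$$\Phi=\|y\|_{P^{-1}}^2+\frac{16\eta}\mu\|g\|_P^2.$$

Combine (10) and (11), using $64\eta H<1/2$ and $H/\mu=(q\kappa_L)^2\ge1$:

$$\mathbb E\Phi^+\le\Phi-\tfrac32\eta h-\eta^2\|g\|_P^2+5000(q\kappa_L)^2\eta^2\sigma_P^2.$$

Because $h\ge\mu\|y\|^2\ge\mu q\|y\|_{P^{-1}}^2$, this implies

$$\mathbb E\Phi^+\le(1-\gamma)\Phi-\eta\mu\|y\|^2+5000(q\kappa_L)^2\eta^2\sigma_P^2.\tag{12}$$

**Summation and output.** Under Assumption 1, every ratio $l=\|\Delta F\|/\|\Delta x\|$ satisfies $l\le\sqrt{\Lambda l}+L$, so $l\le3L$. Also $1/q\le\kappa_L$ and $\eta\mu\le1/300$. Hence

$$\|y\|^2\le\Phi\le2\kappa_L^2\|y\|^2.$$

Without noise, iterating (12) gives (2). With noise, multiply (12) at time $t$ by $(1-\gamma)^{T-1-t}$ and sum. The weights add up to at least one, so dividing by $\eta\mu$ times their sum gives (3). □

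### PROOF OF THEOREM 3

Write $\operatorname{gap}(J)=1-\varrho(I-WJ)$ and $w_0=\lambda_{\min}(W)$. Then $\operatorname{gap}(\mu I)\le\mu w_0$. Each matrix below satisfies Assumption 1, with its scalar part as $F_0$.

**The term $\kappa_L\sqrt\chi$.** Let $A=e_1e_2^\top-e_2e_1^\top$. Suppose that $\Lambda I$ and $\mu I+LA$ both have positive gaps. The first condition gives $b:=\mu\|W\|<2/\chi\le2$.

The matrix $W(\mu I+LA)$ is similar to $\mu W+\widetilde A$, where $\widetilde A=LW^{1/2}AW^{1/2}$. This skew matrix has eigenvalues $0$ and $\pm i\nu$, with $\nu\ge Lw_0$.

If $\nu>2b$, the discs of radius $b$ around these three points are disjoint. The Bauer–Fike theorem and continuity of eigenvalues then place an eigenvalue $s$ of $\mu W+\widetilde A$ within $b$ of $i\nu$. Thus

$$1>|1-s|\ge\sqrt{1+\nu^2}-b,$$

and $\nu^2\le4b$. If instead $\nu\le2b$, then $\nu^2\le8b$. In both cases $\nu\le4/\sqrt\chi$, so $\mu w_0\le4/(\kappa_L\sqrt\chi)$.

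For every $W$, one of $\mu I$, $\Lambda I$ and $\mu I+LA$ therefore has gap at most $4/(\kappa_L\sqrt\chi)$. One of the three does so with probability at least $1/3$.

**The term $\kappa_L^2m/d$.** Draw a uniform orthonormal frame $V\in\mathbb R^{d\times m}$, independently of $W$. Let $A_V=V\Omega V^\top$, where $\Omega$ is a fixed skew orthogonal matrix. Suppose that $\mu I$ and $\mu I+LA_V$ both have positive gaps.

Then $\mu\|W\|<2$. With $\widetilde A=LW^{1/2}A_VW^{1/2}$, the eigenvalues $s_j$ of $\mu W+\widetilde A$ satisfy $|s_j|^2\le2\operatorname{Re}s_j$. Taking traces,

$$\|\widetilde A\|_F^2-\mu^2\operatorname{tr}W^2=-\sum_js_j^2\le\sum_j|s_j|^2\le2\mu\operatorname{tr}W.$$

Therefore

$$L^2w_0\operatorname{tr}(V^\top WV)\le\|\widetilde A\|_F^2\le4\mu\operatorname{tr}W.\tag{13}$$

Diagonalize $W$ and group the columns of $V$ in pairs. This writes $\operatorname{tr}(V^\top WV)$ as $\frac m2\operatorname{tr}W$ times a weighted average of $\operatorname{Beta}(1,(d-2)/2)$ variables. Each variable is at most $1/(4d)$ with probability at most $1/8$. If the average is at most $1/(8d)$, those small variables carry at least half the weight. By Markov's inequality, this has probability at most $1/4$.

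Thus $\operatorname{tr}(V^\top WV)\ge m\operatorname{tr}W/(16d)$ with probability at least $3/4$. On this event, (13) shows that one of $\mu I$ and $\mu I+LA_V$ has gap at most $64d/(\kappa_L^2m)$. One of the two does so with probability at least $3/8$, and averaging lets us fix $V$.

The smaller of the two gap bounds is at most $68/\mathcal K$. □

### PROOF OF COROLLARY 2

Split $J=J_s+J_a$ into symmetric and skew parts. Lemma 1 gives $\|J_a\|_*\le\beta$. Hence at most $\sqrt\kappa$ singular values of $J_a$ exceed $\sqrt{\mu\beta}$. Let $V$ span their singular subspace, which is invariant because $J_a$ is normal. Then $J_a=V(V^\top J_aV)V^\top+A_0$, with $\|A_0\|\le\sqrt{\mu\beta}$.

For $F_0(y)=(J_s+A_0)y$,

$$\|F_0(y)\|^2\le2\beta\,y^\top J_sy+2\mu\beta\|y\|^2\le4\beta\langle Jy,y\rangle.$$

The linear field $Jy$ thus satisfies Assumption 1 with $\Lambda=L=4\beta$ and $m\le\sqrt\kappa$. Since $\kappa^{-1/2}\le q\le2\kappa^{-1/2}$, the stated rank and stepsize are admissible in Theorem 2. Bound (2) holds for all initial points, so

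$$\varrho(I-\eta P_qJ)\le\sqrt{1-\gamma}=1-\Omega(\kappa^{-3/2}).$$

For the lower bounds, rescale to $\beta=5$, so that $\mu\le1/8$. The slow spiral proves the claim for scalar stepsizes.

In that example, replace the eight losses $\mu\|x\|^2$ by $\mu\|x\|^2-x_3^2/2$. By (4), the Jacobian becomes $\mu I+A/8$. Quadratics centered at the origin realize $\mu I$ and $I/8$. These are the three instances in the first half of the proof of Theorem 3, with $\Lambda=L=1/8$. For any filter distribution, one of them has gap at most $4(8\mu)^{3/2}=O(\kappa^{-3/2})$ with probability at least $1/3$. □

### PROOF OF PROPOSITION 1

Work in an eigenbasis of the Hessian $\mathsf H=\operatorname{diag}(\lambda_j)$. Let the noise covariance be $\nu^2I$. Put $M=\eta\mathsf H^{1/2}P\mathsf H^{1/2}$ and $z=\mathsf H^{1/2}(x^0-x^*)$. Twice the expected excess loss is

$$z^\top\mathbb E[(I-M)^{2T}]z+\nu^2\operatorname{tr}\big(\mathsf H^{-1}\mathbb E\psi(M)\big),\qquad\psi(s)=s^2\sum_{t<T}(1-s)^{2t}.$$

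The law of $M$ is invariant under conjugation by diagonal sign matrices, so $\mathbb E\phi(M)$ is diagonal for every continuous $\phi$. If $\phi$ is convex on $[0,\infty)$, Jensen's inequality for the expected spectral measure of $e_j$ gives

$$\mathbb E\phi(M)_{jj}\ge\phi(\mathbb EM_{jj})=\phi\big(\lambda_j\eta\operatorname{tr}(P)/d\big).$$

Taking $\phi(s)=(1-s)^{2T}$ proves the first claim.

For the second, it suffices to find a convex $\phi$ with $\psi/2\le\phi\le\psi$. On $(0,1]$, the ratio $\psi(s)/s=(1-(1-s)^{2T})/(2-s)$ is increasing, while $\psi(s)/s^2$ is nonincreasing. Hence $\phi(s)=\int_0^s\psi(u)\,du/u$ works on $[0,1]$, and $\phi'(1)=1$. On $[1,\infty)$, the function $\psi$ is convex, with $\psi(1)=1$ and $\psi'(1)=2$. Extend $\phi$ by $\phi(s)=\phi(1)+(\psi(s)-1)/2$. □

### SCOPE AND INTERPRETATION

**Local and global statements.** Theorem 1 and both corollaries concern linearized dynamics. Theorem 2 is global, nonlinear and noisy, but it needs a fixed subspace $V$. Stabilization covers all $K$ and $S$, whereas the sharp rates cover $K=1$ and $S=N$.

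**Constants and comparison class.** The constants in Theorem 1(a) do not depend on $d$, but they deteriorate very quickly with $\kappa$. That theorem identifies what is possible and is not a tuning rule. Theorem 3 concerns fixed positive definite filters, and methods with extrapolation or stored gradients can be faster. The $\kappa^{3/2}$ lower bound uses some nonconvex losses, while the $\kappa^2$ separation from scalar stepsizes uses only convex ones.

**What filtering leaves unchanged.** An invertible filter preserves the zeros of $F$, so it does not remove clipping bias. Our acceleration uses $q=r/d$ and a globally random subspace. We do not claim that it explains the experiments of Anonymous (2027), which use $r=32$ and $q=1/2$.
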